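# Certified Fixed-Budget Pure Exploration in Multinomial Logit Bandits: A Golden-Ratio Exponent at Large Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget pure exploration in Multinomial Logit (MNL) bandits when the seller does not take the MNL model on trust. Buyers follow an arbitrary random utility model. The seller must return an $\varepsilon$-optimal assortment or abstain, and may not abstain when the model is an MNL with preferences in $[0,1]$. For $N$ items and any capacity, we give an algorithm whose budget and running time are $N^{O(\log(1/\varepsilon))}$. We then determine the leading term of the exponent. Let $L=\log_\varphi(1/\varepsilon)$, where $\varphi$ is the golden ratio. For small fixed $\varepsilon$ and every capacity above a threshold depending only on $\varepsilon$, the optimal budget is $N^{L\pm O(\log L)}$, up to factors depending only on $\varepsilon$. The algorithm attaining this exponent is not computationally efficient.

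## 1 Introduction

In the MNL-bandit problem, a seller shows each buyer at most $K$ out of $N$ items and observes what is purchased. In fixed-budget pure exploration, the seller has $T$ buyers with which to find an assortment of maximum expected revenue. [Fang, 2022] gave the first algorithm for this problem.

That algorithm only ever offers single items. It relies on the MNL formula to predict how buyers treat the exponentially many assortments that it never offers. Its data cannot reveal a failure of the formula, since every choice model whose singleton purchase probabilities are at most $1/2$ agrees with an MNL on all singletons. This raises a basic question: *how large a budget is needed if the data must also justify the extrapolation?*

We assume only that each buyer has a ranking of the alternatives and picks the best one available. This is the random utility model (RUM). An algorithm may abstain if the population is not MNL, but an assortment that it does return must be nearly optimal for the actual population. If MNL is promised, a budget of $\tilde O(N/\varepsilon^2)$ suffices [Agrawal *et al.*, 2019]. Without the promise, one can learn the whole RUM from $\exp(\tilde O(\sqrt N))$ buyers, at constant accuracy and with no capacity constraint [Chierichetti *et al.*, 2024].

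Our approach is to compute lower bounds on choice probabilities that are valid for every RUM and nearly tight for every MNL. Truncated inclusion–exclusion gives valid bounds, but buyers who rank an item very low make them useless. We filter out those buyers by adding further items to the offered sets.

Let $\varphi=(1+\sqrt5)/2$ and $L=\log_\varphi(1/\varepsilon)$. MNL preferences lie in $[0,1]$ throughout. Our contributions are as follows.

- We give Interval-CERT, whose error probability is at most $2e^{-T/H}$ with $H=N^{O(L)}$, for all $N$, $K$ and $\varepsilon\le1/4$. It runs in time polynomial in $T+H$ (Theorem 1).
- We give Probe-CERT, which has $H=O_\varepsilon(N^{L+O(\log L)})$ whenever $K_0(\varepsilon)\le K\le N$. Its running time is exponential, and we do not make its dependence on $\varepsilon$ explicit (Theorem 2).
- For small $\varepsilon$ and $K\ge2L^2$, we show that every adaptive algorithm needs a budget of $\Omega_\varepsilon(N^{L-O(\log L)})$ (Theorem 3).

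The same bounds hold for certified *exact* identification, with $\varepsilon$ replaced by a known lower bound on the revenue gap of the MNL instance.

## 2 Related Work

The MNL-bandit goes back to [Rusmevichientong *et al.*, 2010]. Fixed-confidence exploration was studied by [Yang, 2021; Karpov and Zhang, 2022], and with item features by [Lee and Oh, 2026]. [Chierichetti *et al.*, 2026] learn an MNL on all sets from nearly linearly many samples. Like [Fang, 2022], these works assume that the model is correct.

Specification tests for MNL are classical [Hausman and McFadden, 1984]. Against unrestricted choice systems, testing needs exponentially many samples [Seshadri and Ugander, 2019]. For RUMs, [Chierichetti *et al.*, 2024] show that sets of size $\Theta(\sqrt N)$ are necessary and sufficient to predict all choices to constant accuracy. [Farias *et al.*, 2013; Sturt, 2025] bound revenues over all RUMs consistent with given data. We ask how to collect data that make such bounds tight. Our requirement of a correct answer or a justified abstention follows testable learning [Rubinfeld and Vasilyan, 2023], where one-sided polynomial approximation is a standard tool [Gollakota *et al.*, 2023].

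The closest techniques come from approximate inclusion–exclusion [Linial and Nisan, 1990], moment problems for bits with limited independence [Peled *et al.*, 2011], and hashing. In particular, $\Theta(\log(1/\varepsilon))$-wise independence is sufficient [Indyk, 2001] and necessary [Pătraşcu and Thorup, 2016] for $\varepsilon$-min-wise hashing. Those results concern independence of numerical values, which a seller cannot observe, and they determine the order of the exponent only.

## 3 Problem Setting and Preliminaries

There are $N\ge2$ items with known rewards $r_i\in[0,1]$. Alternative $0$ means no purchase, and $r_0=0$. An *assortment* is a set $S\subseteq[N]$ with $|S|\le K$, and only assortments may be offered. Write $S^+=S\cup\{0\}$.

A RUM is a distribution $\mu$ over strict rankings of $\{0,\dots,N\}$. Buyers draw their rankings independently. Let $Y_i$ be the set of alternatives ranked above $i$. A buyer offered $S$ chooses $i\in S^+$ with probability
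$$P_S^\mu(i)=\mathbb P_\mu[Y_i\cap S^+=\emptyset].$$
We use this notation for sets of any size. The revenue is $R(S,\mu)=\sum_i r_iP_S^\mu(i)$. We put
$$\operatorname{dist}(\mu,\nu)=\max_{|S|\le K}\operatorname{TV}(P_S^\mu,P_S^\nu),$$
so that $|R(S,\mu)-R(S,\nu)|\le\operatorname{dist}(\mu,\nu)$ for every assortment.

For $\mathbf v\in[0,1]^N$, set $v_0=1$ and $v(S)=\sum_{j\in S}v_j$. The MNL $\mu_{\mathbf v}$ gives each alternative an independent exponential clock of rate $v_j$ and prefers earlier clocks. Items of rate zero come last. Its choice probabilities are $P_S^{\mathbf v}(i)=v_i/(1+v(S))$, and the triangle inequality gives
$$\operatorname{TV}(P_S^{\mathbf u},P_S^{\mathbf v})\le\|\mathbf u-\mathbf v\|_1. \tag{1}$$

Let $0<\varepsilon\le1/4$. We consider two tasks, each with a budget of $T$ buyers.

- In *$\varepsilon$-certified identification*, the algorithm returns an assortment or abstains. It errs if the revenue of its assortment is more than $\varepsilon$ below the optimum, or if it abstains on an MNL.
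- In *$\varepsilon$-certified fitting*, it returns $\mathbf u\in[0,1]^N$ or abstains. It errs if $\operatorname{dist}(\mu,\mu_{\mathbf u})>\varepsilon$, or if it abstains on an MNL.

In both tasks, $e_T$ is the worst error probability over all RUMs and rewards. Let $T^*(N,K,\varepsilon)$ be the least budget permitting $\varepsilon$-certified identification with $e_T\le1/3$.

An $(\varepsilon/2)$-certified fit solves $\varepsilon$-certified identification: return the optimal assortment for $\mathbf u$, which can be computed in polynomial time [Rusmevichientong *et al.*, 2010]. We therefore prove upper bounds for fitting and the lower bound for identification.

An *interval* is a possibly empty set of consecutive items. The notation $O_\varepsilon$ hides factors depending only on $\varepsilon$. We absorb union bounds using
$$\min\{1,Qe^{-y}\}\le2e^{-y/\log_2Q}\qquad(Q\ge2,\ y\ge0). \tag{2}$$

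## 4 Algorithmic Framework

We begin by reducing certification to one-sided approximation. Functions $(\ell_i)_{i\in S^+}$ of the ranking are *minorants* for $S$ if
$$\ell_i\le\mathbf 1[Y_i\cap S^+=\emptyset]$$
for every ranking. Their *loss* under $\nu$ is $1-\sum_i\mathbb E_\nu\ell_i$.

**Lemma 1.** *For minorants $(\ell_i)$ and any RUMs $\mu,\nu$,*
$$\operatorname{TV}(P_S^\mu,P_S^\nu)\le1-\sum_i\mathbb E_\nu\ell_i+\sum_i|\mathbb E_\mu\ell_i-\mathbb E_\nu\ell_i|.$$

*Proof.* The left side is $\sum_i(P_S^\nu(i)-P_S^\mu(i))_+$. Now use $P_S^\mu(i)\ge\mathbb E_\mu\ell_i$ and $P_S^\nu(i)\ge\mathbb E_\nu\ell_i$. □

Both algorithms start with singleton estimates, as in [Fang, 2022].

**Algorithm 1** Singleton-EST

1. Offer each singleton $\{j\}$ to $\lfloor T/2N\rfloor$ buyers. Let $p_j$ be its purchase frequency.
2. Set $\bar v_j=\min\{1,p_j/(1-p_j)\}$.
3. Relabel the items so that $\bar v_1\ge\dots\ge\bar v_N$.

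The map in step 2 is 4-Lipschitz. Under $\mu_{\mathbf v}$, Hoeffding's inequality gives
$$\mathbb P[\|\bar{\mathbf v}-\mathbf v\|_\infty>\xi]\le2N\exp(-\lfloor T/2N\rfloor\xi^2/8). \tag{3}$$

### 4.1 A Two-phase Interval Algorithm

Let $m=\lceil\log_2(2/\varepsilon)\rceil$ and $\eta=N^{-C_1m}$, where $C_1$ is a large absolute constant. Let $\mathcal F$ consist of the assortments that differ from some interval in at most $168m$ items. Then $|\mathcal F|=N^{O(m)}$.

**Algorithm 2** Interval-CERT

1. Run Singleton-EST and set $\mathbf u=\bar{\mathbf v}$.
2. Divide the remaining budget equally among the assortments in $\mathcal F$.
3. Return $\mathbf u$ if every empirical choice frequency is within $\eta/2$ of its value under $\mu_{\mathbf u}$. Otherwise abstain.

**Theorem 1.** *For all $1\le K\le N$ and $\varepsilon\le1/4$, Interval-CERT solves $\varepsilon$-certified fitting with*
$$e_T\le2e^{-T/H},\qquad H=N^{O(\log(1/\varepsilon))}.$$
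*The implied constant is absolute, and the running time is polynomial in $T+H$.*

*Proof.* We use a classical extremal polynomial for geometric weights.

**Lemma 2.** *Let $\rho=4/5$. For every $n$ there is a polynomial $p$ of degree at most $n$ with $p(0)=1$ and $\sum_{t\ge1}\rho^tp(t)^2\le20\rho^n$.*

To see this, put $a=\sqrt\rho$ and
$$F(z)=1-\left(\frac{a(a-z)}{1-az}\right)^{n+1}.$$
This function vanishes at infinity, and its only pole is at $1/a$, of order $n+1$. Hence $F(z)=\sum_{t\ge0}\tilde p(t)a^tz^t$ for a polynomial $\tilde p$ of degree at most $n$. On the unit circle $|F-1|=a^{n+1}$, so Parseval's identity gives $\sum_{t\ge1}\rho^t\tilde p(t)^2\le\rho^{n+1}$. Dividing by $\tilde p(0)=1-\rho^{n+1}\ge1/5$ proves the lemma.

Take $n=40m$ and $q(t)=(1-t)p(t)^2$. Then $\deg q\le81m$, $q(0)=1$, and $q(t)\le0$ for $t\ge1$. Write $q(t)=\sum_jq_j\binom tj$. The $q_j$ are finite differences of $q$ at zero, so Lemma 2 gives $|q_j|\le2^{O(m)}$.

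**Construction of the minorants.** Assortments with at most $168m$ items belong to $\mathcal F$. Consider a larger assortment $S$. Let $A$ be its first $m$ items, let $B=S\setminus A$, and let $b$ be the first item of $B$.

Let $Z$ be the shortest interval starting at $b$ with $u(Z)\ge u(B)/2$. Since the weights are sorted and at most one,
$$|Z|\le\lceil|B|/2\rceil,\qquad u(Z)\le1+u(S).$$
Set $B'=B\setminus Z$, $Z'=Z\setminus S$ and $S_1=S^+\setminus B'$. Define minorants by
$$\ell_i=\mathbf 1[Y_i\cap S_1=\emptyset]\;\mathbf 1[|Y_i\cap Z'|\le m]\;q(|Y_i\cap B'|).$$

Summing over the possible values $U$ of $Y_i\cap Z'$ gives
$$\ell_i=\sum_{\substack{U\subseteq Z'\\|U|\le m}}\ \sum_{\substack{C\subseteq B'\\|C|\le81m}}\ \sum_{J\subseteq U\cup C}(-1)^{|J|}q_{|C|}\,\mathbf 1\big[Y_i\cap(A\cup(Z\setminus U)\cup J)^+=\emptyset\big].$$
The expectation of each indicator is the probability of choosing $i$ from $A\cup(Z\setminus U)\cup J$, with $i$ added if $i\ne0$. This set differs from $Z$ in at most $84m$ items and has size at most $K/2+84m\le K$. Thus $\mathbb E_\mu\ell_i$ is a linear combination of choice probabilities on $\mathcal F$, with total absolute coefficient $N^{O(m)}$.

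**Loss of the minorants.** Under $\mu_{\mathbf u}$, reveal the ranking of $S^+\cup Z'$ from the top. Each step selects a remaining alternative with probability proportional to its weight.

Until a member of $S^+$ appears, each step selects from $Z'$ with probability at most $1/2$. So the minorant of the top member of $S^+$ equals one, except with probability at most $2^{-m-1}$, in which case it is zero.

For $t\ge1$, the member of $S^+$ in position $t+1$ contributes either zero or $q(t)$. The latter requires $t$ items of $B'$ to appear before any member of $S_1$ and before $m+1$ items of $Z'$. During this period the remaining weight outside $B'$ is at least
$$u(A)+u(Z)-mu_b\ge u(Z)\ge u(B')/2.$$
Each step therefore selects from $B'$ with probability at most $2/3$. Counting the possible interleavings, the event has probability at most
$$\binom{t+m}{m}(2/3)^t\le9^m(3/4)^t.$$
Since $t(3/4)^t\le6\rho^t$, the loss is at most
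$$2^{-m-1}+120\cdot9^m\rho^{40m}\le2^{-m}\le\varepsilon/2.$$

**Correctness and probability of Interval-CERT.** By Lemma 1, for large $C_1$, agreement with $\mu_{\mathbf u}$ to within $\eta$ on $\mathcal F$ implies $\operatorname{dist}(\mu,\mu_{\mathbf u})\le\varepsilon$.

Suppose that all empirical frequencies are within $\eta/4$ of the truth. Then a returned $\mathbf u$ is correct. If also $\mu=\mu_{\mathbf v}$ and $\|\mathbf u-\mathbf v\|_1\le\eta/4$, then (1) shows that the algorithm does not abstain. Hoeffding's inequality, (3) and (2) give the bound on $e_T$. The running time is immediate. □

### 4.2 A Two-phase Algorithm with the Sharp Exponent

The golden ratio enters through the following lemma.

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. Let $d\ge2$ and $\gamma_d=d^{C_2}\varphi^{-d}$. For each $x\in[0,d]$ there is a polynomial $q_x$ of degree at most $d$ such that*
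$$q_x(t)\le\mathbf 1[t=0]\quad(t=0,1,\dots),\qquad \mathbb E\,q_x(\operatorname{Poi}(x))\ge e^{-x}-\gamma_d.$$
*The map $x\mapsto q_x$ can be taken piecewise constant with finitely many pieces.*

*Proof.* If $x\ge d\ln\varphi$, take $q_x=0$. Otherwise $x<d/2$. Let $n=\lfloor x\rfloor$, and let $a$ be the even member of $\{d-2n,d+1-2n\}$. Then $a\ge2$ and $a+2x\ge d$.

For a polynomial $p$ of degree $n$ with $p(0)=1$, put
$$q_x(t)=-\binom{t-1}{a-1}p(t)^2.$$
This has degree at most $d$, equals one at zero, and is nonpositive at positive integers. For $t\sim\operatorname{Poi}(x)$, the error $\mathcal E=e^{-x}-\mathbb E q_x(t)$ satisfies
$$\mathcal E\le\mathbb E\left[\binom ta p(t)^2\right]=\frac{x^a}{a!}\,\mathbb E\,p(t+a)^2.$$
If $x<1$, then $p=1$ gives $\mathcal E\le1/d!$, which suffices.

For $x\ge1$, use the Charlier polynomial
$$C_n(t)=\sum_j\binom nj\binom tj j!\,(-x)^{-j},$$
which satisfies $\mathbb E C_n(t)^2=n!/x^n$ [Szegő, 1975]. Take $p(t)=C_n(t-a)/C_n(-a)$. Expanding $(1+\xi)^n$ verifies that
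$$C_n(-a)=\frac{x^a}{(a-1)!}\int_0^\infty\xi^{a-1}(1+\xi)^ne^{-x\xi}\,d\xi.$$
Let $y>1$ solve $(y-1)^2/y=a/x$, so that $y\le d+3$. Restricting the integral to $\xi\ge y-1$ gives
$$C_n(-a)\ge d^{-O(1)}\frac{x^a}{a!}(y-1)^ay^xe^{-x(y-1)}.$$
Stirling's bounds give $n!/x^n\le d^{O(1)}e^{-x}$ and $a!/x^a\le d^{O(1)}\big((y-1)^2/(ey)\big)^a$. Hence
$$\mathcal E\le d^{O(1)}\,y^{-a-2x}e^{-x-a+2x(y-1)}.$$

Write $y=e^\theta$. Then $a+2x=2x\cosh\theta$, and the bound becomes
$$\mathcal E\le d^{O(1)}\exp\big(x(2\sinh\theta-1)-2x\theta\cosh\theta\big).$$
Since $2\sinh(\ln\varphi)=1$ and $\sinh$ is convex on $[0,\infty)$,
$$2\sinh\theta-1\le2(\theta-\ln\varphi)\cosh\theta.$$
Thus $\mathcal E\le d^{O(1)}\varphi^{-(a+2x)}\le d^{O(1)}\varphi^{-d}$.

Finally, the error of a fixed polynomial is continuous in $x$. After doubling the bound, finitely many polynomials suffice by compactness. □

Set $\delta=\varepsilon/11$. Let $d\ge2$ be the least integer with $e^{-d}+d\gamma_d\le\delta$, so that $d\le L+O(\log L)$. Lemma 4 below supplies an integer $M$ and a finite set $\mathcal B\subset(0,1)$, both depending only on $\varepsilon$.

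A *design* is a tuple $(i,A,Z,\beta,\omega)$, where $i\in\{0,\dots,N\}$, $A\subseteq[M]$, $Z$ is an interval, $\beta\in\mathcal B$ and $\omega\in[K+1]$. There are $O_\varepsilon(N^4)$ designs. A *trial* of a design draws two independent random sets:

- a *ruler* $J$, containing each item of $Z$ independently with probability $\beta$;
- a *probe* $X$, containing each item $j$ independently with probability
$$a_j=\frac\delta N\min\left\{K,\frac{\omega}{\bar v_j+N^{-2}}\right\}.$$

The trial offers $(A\cup J\cup X\cup\{i\})\setminus\{0\}$. It records $X$ and the indicator $I$ that $i$ is chosen. If the set exceeds the capacity, it offers nothing and records $I=0$.

Write $X_j=\mathbf 1[j\in X]$ and $\chi_C=\prod_{j\in C}(1-X_j/a_j)$. If the capacity is ignored, the expectation of $I\chi_C$ given the buyer's ranking is
$$f_{\beta,C}=\mathbf 1[Y_i\cap A^+=\emptyset]\,(1-\beta)^{|Y_i\cap Z|}\,\mathbf 1[C\subseteq Y_i]\prod_{j\in Y_i\setminus\{0\}}(1-a_j). \tag{4}$$
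Indeed, an item of $C\setminus Y_i$ does not affect $I$ and contributes a factor of mean zero, while $I=1$ requires $X_j=0$ for every item $j\in Y_i$.

**Lemma 4.** *There are $M$, $\mathcal B$ and $K_0$, depending only on $\varepsilon$, such that the following holds for $K_0\le K\le N$. Let $\mathbf u\in[0,1]^N$ satisfy $\|\mathbf u-\bar{\mathbf v}\|_\infty\le N^{-2}$, let $S$ be an assortment, and put $\omega=\lfloor1+u(S)\rfloor$. Then there are $A\subseteq[M]$, an interval $Z$ with $\beta|Z|\le K/10$ for all $\beta\in\mathcal B$, and minorants*
$$\ell_i=\sum_{\beta\in\mathcal B}\ \sum_{C\subseteq S,\,|C|\le d}c_{i,\beta,C}f_{\beta,C},\qquad |c_{i,\beta,C}|=O_\varepsilon(1),$$
*whose loss under $\mu_{\mathbf u}$ is at most $6\delta$.*

One trial for each $\beta$ gives the *basic estimate*
$$\sum_\beta I^{(\beta)}\sum_Cc_{i,\beta,C}\,\chi_C^{(\beta)}$$
of $\mathbb E_\mu\ell_i$. Fix a grid in $[0,1]^N$ of mesh $c_\varepsilon N^{-d-2}$, where $c_\varepsilon>0$ is sufficiently small.

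**Algorithm 3** Probe-CERT

1. Run Singleton-EST.
2. Divide the remaining budget equally among all designs.
3. For each grid point $\mathbf u$ with $\|\mathbf u-\bar{\mathbf v}\|_\infty\le N^{-2}$, each assortment $S$ and each $i\in S^+$, estimate $\mathbb E_\mu\ell_i$ by a median of means of basic estimates.
4. Return any $\mathbf u$ for which every estimate is within $3\delta/(K+1)$ of $\mathbb E_{\mu_{\mathbf u}}\ell_i$. If there is none, abstain.

**Theorem 2.** *For every $\varepsilon\le1/4$ there is $K_0(\varepsilon)$ such that, for $K_0(\varepsilon)\le K\le N$, Probe-CERT solves $\varepsilon$-certified fitting with*
$$e_T\le2e^{-T/H},\qquad H=O_\varepsilon\big(N^{L+O(\log L)}\big).$$
*The constant in the exponent is absolute.*

*Proof.* We first deduce the theorem from Lemma 4 and then prove the lemma.

**Correctness and probability of Probe-CERT.** Condition on $\bar{\mathbf v}$. For $\mathbf u,S,\omega$ as in Lemma 4,
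$$\sum_{j\in S}\frac1{a_j}\le\frac N\delta\left(1+\frac{u(S)+2K/N^2}{\omega}\right)\le\frac{3N}\delta.$$
The variables $\chi_C$ are orthogonal, with $\mathbb E\chi_C^2\le\prod_{j\in C}1/a_j$. Since $I\le1$, a basic estimate has second moment $O_\varepsilon(N^d)$.

Its only bias comes from sets exceeding the capacity. We have $\mathbb E|\chi_C|\le2^d$ and $\mathbb E(|J|+|X|)\le K/5$. Overflow implies $|J|+|X\setminus C|>K-M-d-1$, an event independent of $\chi_C$. By a Chernoff bound the bias is $O_\varepsilon(K^de^{-\Omega(K)})$. This is at most $\delta/(K+1)$ after increasing $K_0$.

Use groups of size $O_\varepsilon(N^{d+2})$. By Chebyshev's inequality, each group mean is within $2\delta/(K+1)$ of $\mathbb E_\mu\ell_i$ with probability at least $7/8$. The median of $g$ groups fails with probability at most $e^{-g/4}$, and the budget permits $g=\lfloor T/O_\varepsilon(N^{d+6})\rfloor$. There are $\exp(O_\varepsilon(N\log N))$ triples $(\mathbf u,S,i)$.

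Suppose that all medians are accurate. By Lemma 1, any returned $\mathbf u$ satisfies
$$\operatorname{dist}(\mu,\mu_{\mathbf u})\le6\delta+5\delta=\varepsilon.$$

Suppose also that $\mu=\mu_{\mathbf v}$ and $\|\bar{\mathbf v}-\mathbf v\|_\infty\le N^{-2}/2$. Step 3 then considers the grid point $\mathbf u$ nearest to $\mathbf v$. By (4), $\mathbb E_\mu\ell_i$ is a combination of choice probabilities with total absolute coefficient $O_\varepsilon(K^d)$. Hence (1) gives
$$|\mathbb E_{\mu_{\mathbf u}}\ell_i-\mathbb E_{\mu_{\mathbf v}}\ell_i|\le\delta/(K+1),$$
and $\mathbf u$ passes step 4. A union bound with (3) and (2) yields $H=O_\varepsilon(N^{d+8})$.

**Proof of Lemma 4.** Rescale the clock rates to $w_j=u_j/(1+u(S))$, including $j=0$. Then $w(S^+)=1$ and $w_j\le w_0\le1$. Moreover, $w_{j'}\le w_j+2N^{-2}$ for items $j<j'$.

We choose constants $\Lambda,x_1,\kappa,\eta,K_0$ in this order, each depending only on $\varepsilon$. Here $\kappa$ is a large integer and $M=\kappa^6$. The symbol $C_d$ denotes constants depending only on $d$.

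*Step 1: choosing $A$ and $Z$.* Let $z$ be the last item with $w_z\ge1/(\kappa K)$, or $z=0$ if there is none. Then $w(S\setminus[z])\le1/\kappa$, and every item of $[z]$ has weight at least $1/(2\kappa K)$. There are two cases.

- *Rich case: $w([z])\ge2\kappa^2$.* Then $[z]$ contains $\kappa$ disjoint intervals with weights in $[\kappa,\kappa+1]$. Let $Z$ be one of them with $w(Z\cap S)\le1/\kappa$, and let $A=\emptyset$.
- *Poor case: $w([z])<2\kappa^2$.* Let $A=S\cap[M]$ and $Z=[z]\setminus[M]$. If $Z\ne\emptyset$, some item of $[M]$ has weight below $2\kappa^{-4}$. Therefore $\sum_{j\in Z}w_j^2\le2\kappa^2(2\kappa^{-4}+2N^{-2})\le8\kappa^{-2}$.

In both cases $w(Z)\le2\kappa^2$ and $|Z|\le4\kappa^3K$.

Fix $i\in S^+$ and set
$$B=S\setminus(A\cup\{i\}),\qquad\alpha=1-w(B)\ge w_0,\qquad\zeta=1+w(Z\setminus\{i\}).$$
For a set $Y$, write $s=|Y\cap Z|$ and $t=|Y\cap B|$. Let $Y(x)$ be the set of items outside $A\cup\{i\}$ whose clocks ring before time $x$. Conditioning on the clock of $i$ gives, for any function $G$,
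$$\mathbb E\big[\mathbf 1[Y_i\cap A^+=\emptyset]\,G(Y_i)\big]=w_i\,\mathcal I(G),\qquad\mathcal I(G)=\int_0^\infty e^{-\alpha x}\,\mathbb E\,G(Y(x))\,dx.$$
It suffices to construct $G\le\mathbf 1[t=0]$ of the required form with $\mathcal I(G)\ge1-6\delta$.

*Step 2: a tail bound.* We claim that, for $Y=Y(x)$ and $0<\lambda\le1$,
$$e^{-\alpha x}\,\mathbb E\big[e^{-\lambda s/\zeta}(1+t)^d\big]\le C_d(1+x)^de^{-\lambda\sqrt x/25}. \tag{5}$$
The count $t$ is stochastically dominated by $\operatorname{Poi}(x)$, which settles $x\le1$. Let $x>1$. Since $w_j\le\alpha$, each $j\in Z\setminus\{i\}$ lies in $Y(x)$ independently with probability at least $\frac12w_j\min\{x,1/\alpha\}$. By Cauchy–Schwarz, the left side of (5) is at most
$$C_d(1+x)^d\exp\left(-\alpha x-\frac{\lambda(\zeta-1)}{5\zeta}\min\{x,1/\alpha\}\right).$$
In both cases of Step 1, $\alpha+\zeta-1\ge1/2$. If $\alpha\ge1/4$ or $\alpha\ge x^{-1/2}$, the term $\alpha x$ proves (5). Otherwise $(\zeta-1)/\zeta\ge1/5$ and $\min\{x,1/\alpha\}\ge\sqrt x$, so the other term does.

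*Step 3: a minorant when the time is known.* For $x\le d$, let $n_j$ be independent $\operatorname{Poi}(w_jx)$ variables conditioned to be positive, with $n_j=1$ if $w_jx=0$. Define
$$Q_x(Y)=\mathbb E\,q_{w(B)x}\Big(\sum_{j\in Y\cap B}n_j\Big),$$
and put $Q_x=0$ for $x>d$. Then $Q_x\le\mathbf 1[t=0]$.

The function $Q_x$ is a linear combination of the indicators $\mathbf 1[C\subseteq Y]$ with $C\subseteq B$ and $|C|\le d$. Its coefficients are alternating sums of its values on sets of size at most $d$, so they are bounded by $C_d$. In particular, $|Q_x|\le C_d(1+t)^d$.

When $Y=Y(x)$, the sum defining $Q_x$ has exactly the law $\operatorname{Poi}(w(B)x)$. Put $\Lambda=d^2/\delta$. Markov's inequality gives $\mathbb P[s>\Lambda\zeta]\le x/\Lambda$. Since $Q_x\le1$, Lemma 3 implies
$$\int_0^de^{-\alpha x}\,\mathbb E\big[\mathbf 1[s\le\Lambda\zeta]\,Q_x(Y(x))\big]dx\ge\int_0^d\left(e^{-x}-\gamma_d-\frac x\Lambda\right)dx\ge1-2\delta. \tag{6}$$

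*Step 4: replacing the time by the count $s$.* We have $\mathbf 1[s\le\Lambda\zeta]\le e^{1-s/(\Lambda\zeta)}$. By (5) with $\lambda=1/\Lambda$, we can choose $x_1\ge d$, independently of $\kappa$, so that times beyond $x_1$ contribute at most $\delta$ to $\mathcal I\big(C_d(1+t)^d\mathbf 1[s\le\Lambda\zeta]\big)$.

Now draw $x$ with density proportional to $e^{-\alpha x}$ on $[0,x_1]$, and let $Y=Y(x)$. In each case below we define an auxiliary count $s'$. Let $\pi_n$ be the conditional law of $x$ given $s'=n$, chosen arbitrarily if that event is null. Draw $\hat x$ from $\pi_s$. We claim that
$$\operatorname{TV}\big((\hat x,s,Y\cap B),\ (x,s,Y\cap B)\big)\longrightarrow0\quad\text{as }\kappa\to\infty, \tag{7}$$
uniformly over the instance.

In the poor case, view each clock as the first arrival of a Poisson process. Let $s'$ count all arrivals from $Z\setminus\{i\}$ before $x$, and put $Y'=Y\cap B\cap Z$. Given $s'$, the arrivals are assigned to items independently in proportion to their weights, whatever the value of $x$. Thus resampling $x$ from $\pi_{s'}$ preserves the law of $(x,s',Y')$. Also, $(s,Y\cap B)=(s',Y')$ except with probability at most
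$$x_1^2\sum_{j\in Z}w_j^2+x_1w(B\setminus Z)\le8x_1^2/\kappa^2+x_1/\kappa.$$
This proves (7) in the poor case.

In the rich case, put $Z'=Z\setminus S$ and $s'=|Y\cap Z'|$. Then $\mathbb P[s\ne s']\le x_1/\kappa$. Draw $x'$ from $\pi_{s'}$. The variables $(x,x',s')$ are independent of the clocks in $B$, so $(x',s',Y(x')\cap B)$ has the law of $(x,s',Y(x)\cap B)$. Moreover,
$$\mathbb P[Y(x')\cap B\ne Y(x)\cap B]\le\mathbb E|x'-x|.$$
The function $g(x)=\mathbb E[s'\mid x]$ has derivative at least $w(Z')e^{-x_1}$, and $\operatorname{Var}(s'\mid x)\le w(Z')x_1$. Since $(x',s')$ has the law of $(x,s')$, we have $\mathbb E|g(x')-g(x)|\le2\,\mathbb E|s'-g(x)|$. Hence
$$\mathbb E|x'-x|\le2e^{x_1}\sqrt{x_1/(\kappa-1)},$$
which proves (7) in the rich case.

Define
$$\bar Q_n=\int Q_x\,\pi_n(dx),\qquad G_0(Y)=\mathbf 1[s\le\Lambda\zeta]\,\bar Q_s(Y).$$
Under both laws in (7), the function $(x,s,Y)\mapsto\mathbf 1[s\le\Lambda\zeta]Q_x(Y)$ has second moment bounded in terms of $d$ and $x_1$. By Cauchy–Schwarz, its two expectations differ by at most $\delta/x_1$ once $\kappa$ is large. The normalizing constant of the density of $x$ is at most $x_1$. Together with (6) and the choice of $x_1$, this gives $\mathcal I(G_0)\ge1-4\delta$.

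*Step 5: expressing $G_0$ through trials.* Let $\beta_0=1/(40\kappa^3)$, $\rho=\sqrt{1-\beta_0}$ and $\bar n=\lceil\Lambda(1+2\kappa^2)\rceil$.

The sequences $(\xi^s)_{s\ge0}$, for $\xi\in[\rho,1)$, span a uniformly dense subspace of the sequences tending to zero. This follows from the Hahn–Banach theorem: a summable sequence annihilating them has a power series vanishing on an interval, so it is zero.

For each integer $0\le n\le\bar n$, choose $g_n$ in this span within $\eta'$ of $\rho^{-n}\mathbf 1[s=n]$, and set
$$\psi_n(s)=\frac{\rho^s(g_n(s)+\eta')}{1+2\eta'(\bar n+1)}.$$
For any given $\eta>0$, a sufficiently small $\eta'$ ensures
$$\psi_n\ge0,\qquad\sum_n\psi_n\le1,\qquad|\psi_n(s)-\mathbf 1[s=n]|\le\eta\rho^s.$$
These functions are combinations of $(1-\beta)^s$ over a finite set $\mathcal B\subset(0,\beta_0]$. They do not depend on the instance, and $\beta_0|Z|\le K/10$.

Put
$$G_1=\sum_{n\le\Lambda\zeta}\psi_n(s)\bar Q_n,\qquad G=G_1\prod_{j\in Y\setminus\{0\}}(1-a_j).$$
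Both are at most $\mathbf 1[t=0]$, and $\ell_i=\mathbf 1[Y_i\cap A^+=\emptyset]\,G(Y_i)$ has the form required by the lemma.

We have $|G_1-G_0|\le\eta(\bar n+1)C_d\rho^s(1+t)^d$. By (5) with $\lambda=\ln(1/\rho)$, a small $\eta$ gives $\mathcal I(G_1)\ge1-5\delta$. Finally, $G\ge G_1-\mathbf 1[t=0]\sum_{j\in Y}a_j$ and $a_jw_j\le\delta/N$. Therefore
$$\mathcal I(G)\ge\mathcal I(G_1)-\sum_ja_jw_j\int_0^\infty xe^{-x}dx\ge1-6\delta.$$
Summing $w_i\mathcal I(G)$ over $i\in S^+$ proves Lemma 4, and with it Theorem 2. □

**Remarks.** Either algorithm also certifies exact optimality. Given $\Delta\in(0,1]$, run it with $\varepsilon=\Delta/5$. Return the best assortment for $\mathbf u$ only if it beats every other assortment under $\mathbf u$ by more than $2\varepsilon$. Except with probability $e_T$, a returned assortment is optimal for the true RUM. With the same probability, the procedure does not abstain on an MNL whose best and second-best revenues differ by at least $\Delta$.

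## 5 Discussion on Lower Bound

We now show that the exponent of Theorem 2 is optimal to leading order. The hard instance is the uniform MNL. We hide in it an interaction that is visible only when more than $d$ items of a secret set are offered together.

**Theorem 3.** *Let $d\ge10$ be an integer, $2d^2\le K\le N$, and $\varepsilon\le\varphi^{-d}/(125d^3)$. Every adaptive algorithm for $\varepsilon$-certified identification has*
$$e_T\ge\frac12\left(1-T\Big(\frac{2d^3}{N}\Big)^{d+1}\right).$$

*Proof.* Put $\theta=1/d$. We first construct the interaction.

**Lemma 5.** *There are $k\le d^2+d$ and $h:\{0,\dots,k\}\to[-1,1]$ with the following properties. If $t$ is the sum of $k$ independent bits of mean $\theta/(1+\theta)$, then $h(t)$ has conditional mean zero given any $d$ of the bits. Moreover,*
$$\frac{h(0)(1+\theta)^{-(k+2)}}{k+2}\ge\frac{\varphi^{-d}}{24d^3}.$$

To prove the lemma, consider on the unit circle the Laurent series
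$$b_n(z)=\left(\frac{1+\theta/z}{1+\theta z}\right)^n=\sum_{l\in\mathbb Z}b_{n,l}z^l.$$
Since $|b_n|=1$ there, its real coefficients lie in $[-1,1]$. Set $k=n+d$ and $h(t)=\pm b_{n,d+1-t}$, choosing the sign so that $h(0)\ge0$.

For $j\le d$, the expectation $\mathbb E[h(t)\binom tj]$ is proportional to the coefficient of $z^{d+1}$ in
$$b_n(z)\,z^j(1+\theta z)^{k-j}=(1+\theta/z)^nz^j(1+\theta z)^{d-j}.$$
That coefficient is zero. By symmetry, $h(t)$ is orthogonal to every product of at most $d$ bits, which proves the first property.

To choose $n$, sum the geometric series
$$\sum_{n\ge0}(1+\theta)^{-n}b_n(z)=\frac{(1+\theta)z(1+\theta z)}{\theta\big((1+\theta)z^2+z-1\big)}.$$
The right side is bounded at infinity. It has one pole in $(0,1)$ and one at $-\varphi_\theta$, where $1<\varphi_\theta<\varphi$. By partial fractions, its coefficient of $z^{d+1}$ has absolute value
$$\frac{(1+\theta)(1-\theta\varphi_\theta)}{\theta\sqrt{5+4\theta}}\,\varphi_\theta^{-d-1}\ge\frac{d\varphi^{-d}}5.$$
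The terms with $n>d^2$ contribute at most $d(1+1/d)^{-d^2}\le d\varphi^{-d}/30$, and $n=0$ contributes nothing. Thus some $1\le n\le d^2$ satisfies
$$(1+\theta)^{-n}|b_{n,d+1}|\ge\varphi^{-d}/(6d).$$
Since $(1+\theta)^{-d-2}\ge0.3$ and $k+2\le1.2d^2$, the lemma follows.

**The instances.** Let $\mu_0$ be the MNL with all preferences equal to one, and call its clocks $\tau_0,\dots,\tau_N$. Set $r_1=1$ and $r_j=\frac12-4\varepsilon$ for $j\ge2$.

The assortment $\{1\}$ earns $1/2$. Adding $l\ge1$ items loses $4\varepsilon l/(l+2)>\varepsilon$, and omitting item 1 loses more than $4\varepsilon$. Hence $\{1\}$ is the only correct output on $\mu_0$.

Let $\tau^*=\ln(1+\theta)$. For a $k$-subset $D$ of $\{2,\dots,N\}$, define
$$t_D=|\{j\in D:\tau_j\le\tau^*\}|,\qquad\sigma=\operatorname{sign}(\tau_0-\tau_1)\,\mathbf 1[\tau_0,\tau_1>\tau^*].$$
Reweight the clocks by $1+\sigma h(t_D)$. This is nonnegative and has mean one, so it defines a RUM $\mu_D$. By Lemma 5, the choice laws of $\mu_D$ and $\mu_0$ agree on every set containing at most $d$ items of $D$. In particular, $R(\{1\},\mu_D)=1/2$.

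Consider $S=D\cup\{1\}$, which is an assortment. When $\sigma\ne0$, alternative 0 or 1 can win only if all $k+2$ clocks exceed $\tau^*$. Therefore
$$\tfrac12\big(P_S^{\mu_D}(1)-P_S^{\mu_D}(0)\big)=\frac{h(0)(1+\theta)^{-(k+2)}}{k+2}>5\varepsilon. \tag{8}$$
It follows that $R(S,\mu_D)>\frac12+5\varepsilon-4\varepsilon$. So $\{1\}$ is an incorrect output on every $\mu_D$.

**Probability of detecting $D$.** Consider an offered set $F$, and let $f=|F\setminus\{1\}|$. Suppose that some item of $F\setminus\{1\}$ rings by time $\tau^*$. Swapping $\tau_0$ and $\tau_1$ then negates $\sigma$, and leaves the winner unchanged whenever $\sigma\ne0$. This event therefore contributes nothing to the difference between the two choice laws, and
$$\operatorname{TV}(P_F^{\mu_D},P_F^{\mu_0})\le(1+\theta)^{-f}\,\mathbf 1[|F\cap D|>d].$$
For uniformly random $D$, the expectation of the right side is at most
$$(1+\theta)^{-f}\binom f{d+1}\Big(\frac k{N-1}\Big)^{d+1}\le\Big(\frac{k}{\theta(N-1)}\Big)^{d+1}\le\Big(\frac{2d^3}N\Big)^{d+1}.$$
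Here we used $\binom f{d+1}\theta^{d+1}\le(1+\theta)^f$.

Couple the runs under $\mu_0$ and $\mu_D$ maximally at each step while their histories agree. The run under $\mu_0$ does not depend on $D$. By averaging, for some $D$ the runs diverge with probability at most $T(2d^3/N)^{d+1}$. The output $\{1\}$ has probability at least $1-e_T$ in the first run and at most $e_T$ in the second, which proves the theorem. □

Since $\mu_0$ has revenue gap greater than $\varepsilon$, the proof also applies to certified exact identification with $\Delta=\varepsilon$. The largest $d$ permitted by the condition on $\varepsilon$ is $L-O(\log L)$. Combining the three theorems gives our main conclusion.

**Corollary 1.** *Let $\varepsilon$ be below a sufficiently small absolute constant, and let $L=\log_\varphi(1/\varepsilon)$.*

1. *If $2L^2\le K\le N$ and $N\ge L^4$, then $T^*(N,K,\varepsilon)=N^{\Theta(L)}$, with absolute implied constants.*
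2. *There are positive $K_0(\varepsilon),c_\varepsilon,C_\varepsilon$ such that, for $K_0(\varepsilon)\le K\le N$,*
$$c_\varepsilon N^{L-O(\log L)}\le T^*(N,K,\varepsilon)\le C_\varepsilon N^{L+O(\log L)}.$$

**Remarks.** The two polynomial lemmas also identify the base of the exponential in a continuous version of min-wise hashing. Among $n$ uniform variables that are $(d+1)$-wise independent, Step 3 shows that each is the strict minimum with probability at least $(1-e^{-d}-d\gamma_d)/n$. Conversely, the clocks of $D\cup\{0,1\}$ under $\mu_D$ are $(d+1)$-wise independent and have the bias in (8). The worst total variation distance between the position of the minimum and the uniform law is thus $\varphi^{-d}d^{\pm O(1)}$.

## 6 Conclusions

We have determined the cost of replacing the MNL assumption in pure exploration by a certificate valid for all random utility models. At each fixed accuracy, a polynomial budget and polynomial time suffice for every capacity. At sufficiently large capacities, the optimal exponent of $N$ is $\log_\varphi(1/\varepsilon)$ up to an additive $O(\log\log(1/\varepsilon))$.

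Several questions remain. We do not know whether the sharp exponent is attainable in polynomial time, or what it becomes when $K$ is comparable to $\log(1/\varepsilon)$. Our algorithms may abstain on models that are close to an MNL but not equal to one, and a tolerance independent of $N$ would be valuable. It would also be interesting to find the corresponding exponent for nested logit models.

## References

[Agrawal *et al.*, 2019] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

[Chierichetti *et al.*, 2024] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[Chierichetti *et al.*, 2026] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

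[Fang, 2022] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. In *IJCAI*, 2022.

[Farias *et al.*, 2013] V. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 59(2), 2013.

[Gollakota *et al.*, 2023] A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, 2023.

[Hausman and McFadden, 1984] J. Hausman and D. McFadden. Specification tests for the multinomial logit model. *Econometrica*, 52(5), 1984.

[Indyk, 2001] P. Indyk. A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 38(1), 2001.

[Karpov and Zhang, 2022] N. Karpov and Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. In *AAAI*, 2022.

[Lee and Oh, 2026] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.

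[Linial and Nisan, 1990] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[Pătraşcu and Thorup, 2016] M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms*, 12(1), 2016.

[Peled *et al.*, 2011] R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4), 2011.

[Rubinfeld and Vasilyan, 2023] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In *STOC*, 2023.

[Rusmevichientong *et al.*, 2010] P. Rusmevichientong, Z.-J. M. Shen, and D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

[Seshadri and Ugander, 2019] A. Seshadri and J. Ugander. Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. In *EC*, 2019.

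[Sturt, 2025] B. Sturt. The value of robust assortment optimization under ranking-based choice models. *Management Science*, 2025.

[Szegő, 1975] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[Yang, 2021] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. In *AISTATS*, 2021.
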